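# A matched-set regression estimator for NMAR responses with follow-up: a cover-free exponential bound, and minimax rates under overlap

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62G08; secondary 62D10, 62C20

**Keywords:** Regression; Missing data; Follow-up sample; Exponential bound; Minimax rate

**Abstract.** We estimate the regression function of a bounded response that is not missing at random (NMAR), when each nonrespondent is followed up with probability $p$. For every distribution, the squared $L_2$ error of our estimator exceeds $t$ with probability at most $2e^{-cnpt}$ once $np$ is large. No covering number appears, and the order of the exponent is optimal for small $t$. A finite-sample version holds for nonresponse odds $e^{g(x)}\varphi^*(y)$ with bounded $g$ and $\log\varphi^*$, under design and overlap conditions. If, in addition, $g$ and the regression function are $\beta$-Hölder and $\varphi^*$ is $\frac12$-Hölder, the estimator attains the minimax rate $n^{-2\beta/(2\beta+d)}+(np)^{-1}$. The unknown function $\varphi^*$ then costs no more, in order, than one unknown parameter. No exponent below $\frac12$ has this property for all $\beta$.

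## 1. Introduction

When the chance of observing a response depends on its value, the respondents alone do not in general determine the regression function. One remedy is to recontact some nonrespondents. This paper asks how many of them are needed.

Let $(X,Y)\in\mathbb R^d\times[-L,L]$ and $m(x)=E(Y\mid X=x)$. Write $\mu$ for the law of $X$ and $\|\cdot\|$ for the norm of $L_2(\mu)$. Put $\Delta=1$ for a respondent and $\Delta=0$ otherwise. Extending the model of Kim and Yu (2011), Mojirsheibani and Khudaverdyan (2024) assume
$$P\{\Delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi^*(y)\big]^{-1},\tag{1}$$
with $g$ and $\varphi^*$ unknown. The data come from iid copies $(X_i,Y_i,\Delta_i)$, $i\le n$, and from iid Bernoulli($p$) variables $\delta_i$ independent of them, where $p=p_n\in(0,1]$ is known. We always observe $(X_i,\Delta_i,\delta_i)$, and we observe $Y_i$ if $\Delta_i=1$ or $\delta_i=1$.

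Those authors split the sample into parts of sizes $n_1$ and $n_2$. They choose among kernel estimators with bandwidth $h$, indexed by a sup-norm cover $\mathcal F_{\varepsilon_n}$ of a class containing $\varphi^*$. Under regularity conditions and for large $n$, their Theorem 1 bounds the probability that the squared error exceeds $t$ by
$$c_1|\mathcal F_{\varepsilon_n}|\big(e^{-c_2n_2p^2t^2}+n_2e^{-c_3n_1h^dp^2t^2}\big).\tag{2}$$
Mojirsheibani, Pouliot and Shakhbandaryan (2022) have a bound of the same type, with an instrument in place of the follow-up. Mojirsheibani and Shahinian study an inverse-weighting estimator that also searches over a cover.

The bound (2) tends to zero only if the follow-up size $np$ is much larger than $\sqrt n$. Sharper concentration inequalities alone would not remove the cost of the cover. For an $s$-Hölder class, balancing $\varepsilon^2$ against $\log|\mathcal F_\varepsilon|/(np)$ still gives $(np)^{-2s/(2s+1)}$.

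We construct a different estimator, which never estimates $\varphi^*$. Theorem 1 replaces (2) by $2e^{-cnpt}$ for every distribution and large $np$. Under Assumptions (A)–(C) below, it also gives a finite-sample bound. For Hölder $m$ and $g$ and $s\ge\frac12$, that bound reduces the cost of $\varphi^*$ to $(np)^{-1}$. Theorem 2 gives matching lower bounds.

Several ingredients come from elsewhere. Removing a nuisance factor by matching is the idea of conditional likelihood in case-control studies (Breslow et al., 1978), and Lemma 2(a) is a form of it. Model (1) has the additive structure of Hirano et al. (2001), which Franguridi et al. (2025) fit by raking in panels with refreshment samples. Our criterion (3) resembles the semi-dual of entropic optimal transport. There, Rigollet and Stromme (2022) proved parametric rates for a regression function when the cost is known. Here the counterpart of the cost is the unknown law of the respondents. Our last step is standard complexity regularization (Barron, 1991).

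Section 2 gives the estimator and the bounds, Section 3 treats classification, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Main results

### 2.1. The proposed estimator

Assume throughout that $np\ge4$. Fix $B>0$ and an integer $\ell\ge0$. When $1/h$ is an integer, divide $[0,1]^d$ into cubes of side $h$. Let $S_h$ consist of the functions that are polynomials of degree at most $\ell$ on each cube and vanish outside $[0,1]^d$. Put $S_h(b)=\{f\in S_h:\|f\|_\infty\le b\}$.

Steps 1–3 use the first $n_1=\lfloor n/2\rfloor$ units, and Step 4 uses the other $n_2$. A nonrespondent who was followed up is called a *case*. Write $Z_i=(X_i,Y_i)$.

**Step 1 (matching on the response).** Divide $[-L,L]$ into $J=\lceil n_1p\rceil$ bins $I_1,\dots,I_J$ of equal length. In each bin that contains a case, deal out the respondents to the cases in turn, in the order of their indices. A case and its respondents, if any, form a *matched set* $M$. For functions $F$ and $u$ of $(x,y)$, define
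$$\langle F\rangle_{M,u}=\sum_{i\in M}e^{u(Z_i)}F(Z_i)\Big/\sum_{i\in M}e^{u(Z_i)}.$$

**Step 2 (estimating $g$ up to a constant).** Let $\bar u$ be the average of $u(X_i)$ over all nonrespondents. Let $\hat u$ minimize over $S_h(B)$ the convex function
$$\Phi(u)=\sum_M\Big\{\log\sum_{i\in M}e^{u(X_i)}-\bar u\Big\}.\tag{3}$$
If there are no cases, take $\hat u=0$. The usual conditional likelihood would have the value of $u$ at the case in place of $\bar u$. Using $\bar u$ lets the whole sample contribute to the estimation of $g$.

**Step 3 (weighted least squares).** Put
$$\hat P_uF=\frac1{n_1}\sum_{i\le n_1}\Delta_iF(Z_i)+\frac1{n_1p}\sum_M\langle F\rangle_{M,u},\qquad \hat m_h\in\operatorname*{argmin}_{f\in S_h(L)}\hat P_{\hat u}\big(y-f(x)\big)^2.\tag{4}$$

**Step 4 (validation).** For $k\ge1$, let $h_k=2^{-k}/\lceil p^{-1/d}\rceil$ and $f_{2k-1}=\hat m_{h_k}$. Let $f_2,f_4,\dots$ list the step functions on finitely many dyadic cubes of $\mathbb R^d$ with rational values in $[-L,L]$. These serve only as a safeguard in case the assumptions below fail. Our estimator is $\hat m=f_{\hat k}$, where $\hat k$ minimizes
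$$\frac1{n_2}\sum_{i>n_1}\Big(\Delta_i+\frac{(1-\Delta_i)\delta_i}{p}\Big)\big(Y_i-f_k(X_i)\big)^2+\mathrm{pen}(k),\qquad \mathrm{pen}(k)=\frac{38L^2\log(k+1)}{n_2p}.\tag{5}$$
The weighted loss is that of Mojirsheibani and Khudaverdyan (2024). Since the penalty diverges, only finitely many $k$ need to be examined.

### 2.2. How close is $\hat m$ to $m$?

The finite-sample bound uses three assumptions, with constants $0<\gamma<1<\Lambda$.

**Assumption (A).** Model (1) holds with $|g|\le B$ and $|\log\varphi^*|\le B$.

**Assumption (B).** $X\in[0,1]^d$, and $\mu$ is at least $\gamma$ times Lebesgue measure on this cube.

**Assumption (C) [Overlap].** Given $X=x$, the response has a density $q(y|x)\le\Lambda$ with respect to some probability measure $\nu$. With $\Gamma(x,x')=\int q(y|x)q(y|x')\nu(dy)$, every bounded $v$ satisfies
$$\tfrac12\iint\big(v(x)-v(x')\big)^2\,\Gamma(x,x')\,\mu(dx)\mu(dx')\ge\gamma\operatorname{Var}v(X).\tag{6}$$

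**Remark 1.** The measure $\nu$ need not be known and may be discrete. The density $q$ need not be smooth. Condition (6) holds if $q\ge\gamma$.

Under (B), Assumption (C) also holds, for some constants, when $Y=m(X)+\xi$ with $m$ continuous and $\xi$ an independent bounded error with bounded density. Indeed, $\Gamma(x,x')$ is then bounded below when $x$ and $x'$ lie in equal or adjacent cubes of a fixed fine grid. Joining any two cubes by a chain of adjacent ones gives (6).

Let $j(Y)$ be the index of the bin containing $Y$. Define the approximation errors
$$A(h)=\min_{f\in S_h(L)}\|f-m\|^2+\min_{u\in S_h(B)}\|u-g\|^2,\qquad \omega(J)=E\operatorname{Var}\{\log\varphi^*(Y)\mid j(Y)\},$$
and put
$$r_n=\min_{k\ge1}\Big\{A(h_k)+\frac1{nh_k^d}\Big\}+\omega(J)+\frac1{np}.$$

**Theorem 1.**

*(i) For every distribution of $(X,Y,\Delta)$ with $|Y|\le L$ and every $t>0$, there is an $N_0$ such that, whenever $np\ge N_0$,*
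$$P\{\|\hat m-m\|^2>t\}\le2\exp\{-npt/(304L^2)\}.$$

*(ii) Under (A)–(C), for all $n$ and $p$ with $np\ge4$ and all $t>0$,*
$$P\{\|\hat m-m\|^2>Cr_n+t\}\le Ce^{-cnpt},\tag{7}$$
*where $c,C>0$ depend only on $d,\ell,L,B,\gamma,\Lambda$.*

Part (i) comes from the validation step alone. Part (ii) is the main result.

**Remark 2.** By (i) and the Borel–Cantelli lemma, $\hat m$ is strongly consistent as soon as $np/\log n\to\infty$. Both bounds extend to other norms, since $\int|\hat m-m|^a\,d\mu\le(2L)^{a-2}\|\hat m-m\|^2$ for $a\ge2$. If only $n_2$ units are eligible for follow-up, as in the design behind (2), one can apply Steps 1–4 to those units and replace $n$ by $n_2$.

Fix $H>0$. For $\beta>0$ and $0<s\le1$, let $\mathcal P(\beta,s)$ be the class of distributions such that:

- (A)–(C) hold;
- $m$ and $g$ have Hölder norm of order $\beta$ at most $H$;
- $\omega(J)\le HJ^{-2s}$ for every number $J$ of equal bins.

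For suitable $H$, the last condition holds if $\varphi^*$ is $s$-Hölder. It holds with $s=\frac12$ if $\varphi^*$ has bounded variation and $Y$ has a bounded Lebesgue density. This includes all monotone $\varphi^*$ satisfying (A), a class that is not totally bounded in the sup norm.

**Corollary 1.** *If $\beta\le\ell+1$, then*
$$\sup_{\mathcal P(\beta,s)}E\|\hat m-m\|^2\le C\big\{n^{-2\beta/(2\beta+d)}+(np)^{-\min(1,2s)}\big\},$$
*where $C$ does not depend on $n$ or $p$.*

The estimator does not use $\beta,s,H,\gamma$ or $\Lambda$.

### 2.3. Can any estimator do better?

**Theorem 2.** *Let $\beta>0$ and $0<s\le1$. There are $c,C,t_0>0$, not depending on $n$ or $p$, such that every estimator $\tilde m$ satisfies*
$$\sup_{\mathcal P(\beta,s)}P\{\|\tilde m-m\|^2>t\}\ge\tfrac14e^{-Cnpt},\qquad0<t\le t_0,\tag{8}$$
*and*
$$\sup_{\mathcal P(\beta,s)}E\|\tilde m-m\|^2\ge c\Big[n^{-\frac{2\beta}{2\beta+d}}+\frac1{np}+\min\Big\{\frac{n^{-s}}{\sqrt{np}},\,(np)^{-\frac{2\beta}{2\beta+d}}\Big\}\Big].\tag{9}$$

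Combining Theorem 2 with Corollary 1 gives the following.

**Corollary 2.** *For $\frac12\le s\le1$ and every $\beta>0$,*
$$\inf_{\tilde m}\sup_{\mathcal P(\beta,s)}E\|\tilde m-m\|^2\asymp n^{-2\beta/(2\beta+d)}+\frac1{np}.\tag{10}$$
*On this class, the complete-data rate is attainable if and only if $np$ is at least of order $n^{2\beta/(2\beta+d)}$.*

**Remark 3 (The exponent $\frac12$).** Suppose $s<\beta/(2\beta+d)$ and $np=n^{2\beta/(2\beta+d)}$. Then the last term of (9) exceeds the right side of (10) by a power of $n$. Since $\beta/(2\beta+d)\uparrow\frac12$ as $\beta\to\infty$, no $s<\frac12$ gives (10) for all $\beta$.

**Remark 4 (Assumption (C) cannot simply be dropped).** Let $d=L=1$, let $X$ be uniform, and let $Y=S(1+X)/2$ with $S=\pm1$. Given $X$, let $(\Delta,S)=(1,\pm1)$ have probability $1/4$, and let $(\Delta,S)=(0,\pm1)$ have probability $(1\pm b(X))/4$. Here $b$ is small, $\beta$-Hölder with $\beta\ge\frac12$, and supported in $(0,1)$.

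Then $g=0$, the function $\varphi^*(y)=1+\operatorname{sgn}(y)\,b(2|y|-1)$ is $\frac12$-Hölder, and $m(x)=(1+x)b(x)/4$. Only the cases carry information about $b$. Assouad's lemma therefore gives a lower bound of order $(np)^{-2\beta/(2\beta+1)}$.

## 3. Applications to classification

Let the class label be $V=\psi(Y)\in\{0,1\}$ for a known $\psi$, and take $L\ge1$. This covers binary responses. It also covers labels such as $1\{Y>y_0\}$, whose absence may depend on the whole of $Y$.

Let $m_V(x)=P\{V=1\mid X=x\}$. Define $\hat m_V$ by using $\psi(y)$ in place of $y$ in the squared losses of (4) and (5), while still matching on $Y$. Predict class 1 when $\hat m_V>\frac12$. Let $\mathcal E_n$ be the misclassification probability of this rule given the data, minus the Bayes error.

**Theorem 3.**

*(i) If $np/\log n\to\infty$, then $\mathcal E_n\to0$ almost surely, for every distribution.*

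*(ii) Suppose the conditions defining $\mathcal P(\beta,\frac12)$ hold with $m_V$ in place of $m$, and $\beta\le\ell+1$. Suppose also that $P\{0<|m_V(X)-\frac12|\le t\}\le C_0t^\alpha$ for all $t>0$ and some $\alpha\ge0$. Then*
$$E\,\mathcal E_n\le C\big\{n^{-2\beta/(2\beta+d)}+(np)^{-1}\big\}^{(1+\alpha)/(2+\alpha)}.$$

We do not claim that this classification rate is optimal.

## 4. Discussion

On $\mathcal P(\beta,s)$ with $s\ge\frac12$, the two costs separate. The dimension of $X$ affects only the term involving the full sample size, and the follow-up contributes a parametric term. The estimator requires $L$ and $B$ to be known, and our constants deteriorate as $B$ grows. For $s<\frac12$, Corollary 1 and Theorem 2 do not match in general, and we have not determined the minimax rate there. We have not studied numerical performance.

## Appendix. Proofs

### A.1. Notation and tools

Sections A.1–A.3 assume (A)–(C) and concern the training sample and a single bandwidth $h$. There we write $n$ for $n_1$, and put $N=np$ and $K=h^{-d}$. Thus $n\ge2$, $N\ge1$ and $J\le\min(n,2N)$. The constants $c,C$ depend only on $d,\ell,L,B,\gamma,\Lambda$ and may change from line to line.

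**Proposition 1.** *For $z\ge1$, with probability at least $1-Ce^{-z}$,*
$$\|\hat m_h-m\|^2\le C\{A(h)+\omega(J)+K/n+z/N\}.$$

*Bins.* Let $q_j=P(Y\in I_j)$, and ignore bins with $q_j=0$. Write $E_j$ and $\operatorname{Var}_j$ for moments given $Y\in I_j$. Write $E_{0j}$ and $E_{1j}$ when $\Delta=0$ or $\Delta=1$ is also given. By (A), these three laws have densities between $c$ and $C$ with respect to each other.

Given $Y\in I_j$, the covariate has a $\mu$-density $\rho_j\le\lambda_j:=\Lambda\nu(I_j)/q_j$. Hence
$$(E_j|f(X)|)^2\le\lambda_j\|f\|^2,\qquad\sum_jq_j\lambda_j\le\Lambda.\tag{11}$$
Let bin $j$ contain $N_j$ cases and $R_j$ respondents, and put $T_j=N_j+R_j$. Its matched sets satisfy $|M|\ge1+\lfloor R_j/N_j\rfloor\ge T_j/(2N_j)$. Exactly $\min(N_j,R_j)$ of them have $|M|\ge2$.

Given which responses are observed and their bins, the observed units are cases independently. In bin $j$ this happens with a probability $\pi_j$ satisfying $cp\le\pi_j\le Cp$ and $1-\pi_j\ge c$.

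*Approximation.* Let $f^*$ and $u^*$ attain the minima in $A(h)$. Put $\theta(x,y)=g(x)+\log\varphi^*(y)$, and
$$D(x,y)=\theta(x,y)-u^*(x)-E_j\log\varphi^*(Y)\quad\text{for }y\in I_j.$$
Then $|D|\le4B$ and $ED^2\le2A(h)+2\omega(J)$. Define
$$\epsilon^2=ED^2+K/n+z/N,\qquad\|f\|_\epsilon=\|f\|+\epsilon\|f\|_\infty.$$
Since the loss is at most $4L^2$, we may assume $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Note that $\epsilon\|f^2\|_\epsilon\le\|f\|_\epsilon^2$.

Let $\mathcal B_a=\{f:\|f\|\le a\epsilon,\ \|f\|_\infty\le1\}$. By homogeneity, a linear functional bounded by $C\epsilon^2$ on $\mathcal B_1$ is bounded by $C\epsilon\|f\|_\epsilon$ at every bounded $f$. The same holds within any subspace.

Let $S'$ be defined like $S_h$ but with degree $2\ell$, and let $(e_k)$ be an orthonormal basis of $S'$ in $L_2(\mu)$. By (B) and the equivalence of norms on polynomials over a cube,
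$$\sum_ke_k(x)^2=\sup\{f(x)^2:f\in S',\ \|f\|\le1\}\le CK.\tag{12}$$

We use two published inequalities.

**(T) Talagrand's inequality** (Massart, 2000). Let $\xi_i(f)$ be independent, centered, separable processes with $|\xi_i(f)|\le b$ and $\sum_i\operatorname{Var}\xi_i(f)\le\sigma^2$. Put $W=\sup_f|\sum_i\xi_i(f)|$. Then $W\le C(EW+\sigma\sqrt z+bz)$ with probability at least $1-e^{-z}$.

In particular, for $a\ge1$, the three bounds $b\le C/N$, $\sigma^2\le Ca^2\epsilon^2/N$ and $EW\le Ca\epsilon^2$ give $W\le Ca\epsilon^2$ with that probability.

**(S) The self-bounding inequality** (McDiarmid and Reed, 2006). Let $W\ge0$ be a function of independent variables, and let $W_i$ be its infimum over the $i$th variable. Suppose $W-W_i\le a$ for all $i$ and $\sum_i(W-W_i)\le aW$. Then, for $x>0$, $|W-EW|\le C_a(\sqrt{xEW}+x)$ with probability at least $1-2e^{-x}$. This includes sums of independent, bounded, nonnegative variables.

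### A.2. Three lemmas

Let $\mathcal G$ be the $\sigma$-field generated by all $(\Delta_i,\delta_i,j(Y_i))$.

**Lemma 1.** *On an event in $\mathcal G$ of probability at least $1-Ce^{-z}$, the following hold for all bounded functions $f$ of $x$ and $r\in\{0,1\}$.*

*(a)* $\big|N^{-1}\sum_jN_jE_{0j}[Y^rf]-E[(1-\Delta)Y^rf]\big|\le C\epsilon\|f\|_\epsilon$.

*(b)* $N^{-1}\sum_jN_jE_jf^2\le C\|f\|_\epsilon^2$ *and* $N^{-1}\sum_jN_jE_jD^2\le C\epsilon^2$.

*(c)* $\displaystyle\sum_{j:N_j\ge1}\min\Big\{N_j,\ \frac{\lambda_jN_j}N+\frac{KN_j^2}{NT_j}\Big\}\le CN\epsilon^2$.

*(d)* $N^{-1}\sum_j\min(N_j,R_j)\operatorname{Var}_jf\ge c\operatorname{Var}f-C\epsilon^2\|f\|_\infty^2$.

*Proof.* (a) The difference is the centered sum of the iid terms $N^{-1}(1-\Delta_i)\delta_iE_{0,j(Y_i)}[Y^rf]$. On $\mathcal B_1$ these are bounded by $C/N$ and have total variance at most $C\epsilon^2/N$. Regard them as random elements of the dual of $L_2(\mu)$. By (11), their centered sum has expected squared norm at most $CN^{-1}\sum_jq_j\lambda_j\le C/N$. So the expected supremum over $\mathcal B_1$ is at most $C\epsilon/\sqrt N\le C\epsilon^2$. Apply (T).

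(b) The first bound follows from (a) applied to $f^2$. For the second, $\sum_jN_jE_jD^2$ is a sum of independent, bounded, nonnegative variables with mean at most $N\,ED^2$. Apply (S).

(c) The sum is at most $W'+W''$, where
$$W'=\sum_jN_j\min(1,\lambda_j/N),\qquad W''=\sum_{j:T_j\ge1}\phi_j(N_j),\qquad\phi_j(x)=\min\Big(x,\frac{Kx^2}{NT_j}\Big).$$
Since $EW'\le\Lambda$, (S) gives $W'\le Cz$.

For $W''$, condition on which responses are observed and on their bins. The function $\phi_j$ is nondecreasing and $\phi_j(x)/x^2$ is nonincreasing. So for integers $x\ge1$,
$$0\le\phi_j(x)-\phi_j(x-1)\le2\phi_j(x)/x\le2.$$
Thus (S) applies to $W''$, as a function of the case indicators, with $a=2$. Its conditional mean is at most
$$\frac KN\sum_j(\pi_j+T_j\pi_j^2)\le\frac{CK}N(Jp+np^2)\le CKp\le CN\epsilon^2.$$
Since $z\le N\epsilon^2$, (c) follows.

(d) Put $\eta=\gamma/(4\Lambda)$, and call bin $j$ *heavy* if $q_j\ge\eta\max\{\nu(I_j),1/J\}$. The other bins have total probability at most $2\eta$.

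Let $q(y)\le\Lambda$ be the marginal $\nu$-density of $Y$. The left side of (6), with $v=f$, equals $\int q(y)^2\operatorname{Var}(f\mid Y=y)\,\nu(dy)$. Also $q(y)\operatorname{Var}(f\mid Y=y)\le\Lambda\operatorname{Var}f$. So the bins that are not heavy contribute at most $(\gamma/2)\operatorname{Var}f$ to this integral. A heavy bin contributes at most $\Lambda q_j\operatorname{Var}_jf$. Therefore
$$\sum_{\rm heavy}q_j\operatorname{Var}_jf\ge\frac\gamma{2\Lambda}\operatorname{Var}f.\tag{13}$$

On a heavy bin, $\rho_j\le\Lambda/\eta$ and $nq_j\ge\eta$. The count $T_j$ is binomial$(n,t_j)$ with $t_j\ge cq_j$, so
$$E(T_j-1)_+\ge\tfrac12nt_j\{1-(1-t_j)^{n-1}\}\ge cnq_j.$$
With $0/0=0$, it follows that
$$E\min(N_j,R_j)\ge E(N_jR_j/T_j)=\pi_j(1-\pi_j)E(T_j-1)_+\ge cNq_j.\tag{14}$$

Define $G(x,x')=N^{-1}\sum_{\rm heavy}\min(N_j,R_j)\rho_j(x)\rho_j(x')$. The left side of (d) is at least $\frac12\iint(f(x)-f(x'))^2G\,d\mu\,d\mu$. By (13) and (14), the same expression with $EG$ in place of $G$ is at least $2c_0\operatorname{Var}f$, for a constant $c_0>0$. Also $EG\le C$.

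Deleting one unit lowers $\min(N_j,R_j)$ by at most one, and at most $2\min(N_j,R_j)$ units have this effect. So (S) applies to $NG(x,x')$ and gives
$$P\{G(x,x')<EG(x,x')-c_0\}\le2e^{-cN}.$$
By Fubini's theorem and Markov's inequality, the pairs with $G<EG-c_0$ have $\mu\otimes\mu$-measure at most $1/N\le\epsilon^2$, except with probability $2Ne^{-cN}$. This probability is at most $Ce^{-z}$, because $z\le\epsilon_0^2N$. On those pairs $G\ge EG-C$, and (d) follows. ∎

Given $\mathcal G$, the matched sets are fixed and disjoint, and the $Z_i$ are independent. Write $E'$ and $\operatorname{Var}'$ for moments given $\mathcal G$.

**Lemma 2.** *Let $M$ be a matched set in bin $j$, let $F$ be bounded, and let $|u|,|u'|\le5B$.*

*(a)* $E'\langle F\rangle_{M,\theta}=E_{0j}F$.

*(b)* $|\langle F\rangle_{M,u}-\langle F\rangle_{M,u'}|^2\le C\langle F^2\rangle_{M,0}\,\langle(u-u'-b)^2\rangle_{M,0}$ *for every constant $b$.*

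*(c)* $\operatorname{Var}'\langle F\rangle_{M,u}\le CE_jF^2/|M|$.

*Proof.* (a) Put $\zeta=e^\theta/E_{1j}e^\theta$. Relative to $|M|$ independent respondents from bin $j$, the members of $M$ have joint density $\zeta(Z_{\rm case})$. The statistic $\langle F\rangle_{M,\theta}$ is symmetric, so this density may be replaced by $\langle\zeta\rangle_{M,0}$. Now $\langle\zeta\rangle_{M,0}\langle F\rangle_{M,\theta}=\langle\zeta F\rangle_{M,0}$. Under the product law this has mean $E_{1j}[\zeta F]=E_{0j}F$.

(b) The derivative of $\langle F\rangle_{M,u'+t(u-u')}$ in $t\in[0,1]$ is the covariance of $F$ and $u-u'-b$ under weights at most $C/|M|$. Apply the Cauchy–Schwarz inequality.

(c) Replacing $Z_i$ by an independent copy $Z_i'$ changes $\langle F\rangle_{M,u}$ by at most
$$C|M|^{-1}\big\{|F(Z_i)|+|F(Z_i')|+\langle|F|\rangle_{M,0}\big\}.$$
Apply the Efron–Stein inequality. ∎

Define $Q(v)=N^{-1}\sum_M\{\langle v^2\rangle_{M,0}-\langle v\rangle_{M,0}^2\}$.

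**Lemma 3.** *With probability at least $1-Ce^{-z}$, for all $f\in S'$, $v\in S_h$ and $r,b\in\{0,1\}$,*
$$\Big|\frac1n\sum_i1\{\Delta_i=b\}Y_i^rf(X_i)-E[1\{\Delta=b\}Y^rf]\Big|\le C\epsilon\|f\|_\epsilon,\tag{15}$$
$$\Big|\frac1N\sum_M\langle y^rf\rangle_{M,u^*}-E[(1-\Delta)Y^rf]\Big|\le C\epsilon\|f\|_\epsilon,\tag{16}$$
$$Q(v)\ge c\operatorname{Var}v-C\epsilon^2\|v\|_\infty^2.\tag{17}$$

*Proof.* For (15), expansion in $(e_k)$ bounds the expected supremum over $S'\cap\mathcal B_1$ by $C\epsilon\sqrt{K/n}\le C\epsilon^2$. Apply (T).

Now condition on $\mathcal G$, on the event of Lemma 1. Call a bin *exceptional* if the minimum in Lemma 1(c) equals $N_j$. Exceptional bins contain at most $CN\epsilon^2$ matched sets. They therefore contribute at most $C\epsilon^2$ to any sum $N^{-1}\sum_M$ of bounded terms. Write $\sum'$ for the sum over the remaining sets. The lower bound on $|M|$ and Lemma 1(c) give
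$$\frac1{N^2}{\sum_M}'\Big(\lambda_{j(M)}+\frac K{|M|}\Big)\le C\epsilon^2.\tag{18}$$

*Proof of (16).* For $u\in\{u^*,0\}$, consider
$$N^{-1}{\sum_M}'\big(\langle y^rf\rangle_{M,u}-E'\langle y^rf\rangle_{M,u}\big),\qquad f\in S'\cap\mathcal B_1.$$
Its terms are bounded by $C/N$. Their total variance is at most $C\epsilon^2/N$, by Lemmas 2(c) and 1(b). By Lemma 2(c), (12) and (18), the expected supremum is at most
$$\frac\epsilon N\Big({\sum_M}'\sum_k\operatorname{Var}'\langle y^re_k\rangle_{M,u}\Big)^{1/2}\le C\epsilon^2.$$
Applying (T) and restoring the exceptional sets, we get, for all $f\in S'$,
$$\Big|N^{-1}\sum_M\big(\langle y^rf\rangle_{M,u}-E'\langle y^rf\rangle_{M,u}\big)\Big|\le C\epsilon\|f\|_\epsilon.\tag{19}$$
By Lemma 2(a,b), the Cauchy–Schwarz inequality and Lemma 1(b),
$$\frac1N\Big|\sum_ME'\langle y^rf\rangle_{M,u^*}-\sum_jN_jE_{0j}[Y^rf]\Big|\le C\Big(\sum_j\frac{N_j}NE_jf^2\Big)^{1/2}\Big(\sum_j\frac{N_j}NE_jD^2\Big)^{1/2}\le C\epsilon\|f\|_\epsilon.$$
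Together with (19) and Lemma 1(a), this proves (16).

*Proof of (17).* Centering $v$ leaves $Q(v)$ unchanged and at most doubles $\|v\|_\infty$, so assume $Ev(X)=0$. The term of $Q$ belonging to $M$ equals $(2|M|^2)^{-1}\sum_{i,i'\in M}(v(X_i)-v(X_{i'}))^2$. If $|M|\ge2$, its conditional mean is at least $c\operatorname{Var}_jv$. Lemma 1(d) gives
$$E'Q(v)\ge c_1\|v\|^2-C\epsilon^2\|v\|_\infty^2.\tag{20}$$

Fix $a\ge1$. We bound $Q-E'Q$ on $S_h\cap\mathcal B_a$. By (19) with $f=v^2$, the part involving $\langle v^2\rangle_{M,0}$ is at most $Ca\epsilon^2$ in absolute value.

For the other part, use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), noting that $t^2$ is 2-Lipschitz on $[-1,1]$. With independent random signs $\sigma_M$,
$$E'\sup_v\Big|\frac1N{\sum_M}'\big(\langle v\rangle_{M,0}^2-E'\langle v\rangle_{M,0}^2\big)\Big|\le\frac CNE'\sup_v\Big|{\sum_M}'\sigma_M\langle v\rangle_{M,0}\Big|\le\frac{Ca\epsilon}N\Big({\sum_M}'\sum_kE'\langle e_k\rangle_{M,0}^2\Big)^{1/2}.$$
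By (11) and Bessel's inequality, $\sum_k(E'\langle e_k\rangle_{M,0})^2\le C\lambda_{j(M)}$. By Lemma 2(c) and (12), $\sum_k\operatorname{Var}'\langle e_k\rangle_{M,0}\le CK/|M|$. So (18) bounds the last display by $Ca\epsilon^2$. The terms are bounded by $C/N$, and their total variance is at most $Ca^2\epsilon^2/N$ by Lemma 1(b).

Hence (T) gives $|Q-E'Q|\le C_1a\epsilon^2$ on $S_h\cap\mathcal B_a$, where $C_1$ does not depend on $a$. Since $Q$ is homogeneous of degree two, for every $v\in S_h$,
$$|Q(v)-E'Q(v)|\le(C_1/a)\|v\|^2+C_1a\epsilon^2\|v\|_\infty^2.$$
Take $a=\max(1,2C_1/c_1)$ and use (20). ∎

### A.3. Proof of Proposition 1

Work on the event of Lemma 3. By (15) and (16) with $f=1$, there is at least one case, and the proportion of nonrespondents is at least $c$.

Let $v=\hat u-u^*-\int(\hat u-u^*)\,d\mu$, so that $\|v\|_\infty\le4B$. Adding a constant to $u$ does not change $\Phi(u)$. The second derivative of $\Phi(u^*+tv)$ for $t\in[0,1]$ is a sum of within-set variances of $v$, under weights at least $c/|M|$. Therefore
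$$0\ge N^{-1}\{\Phi(u^*+v)-\Phi(u^*)\}\ge U(v-\bar v)+cQ(v),$$
where
$$U(f)=N^{-1}\sum_M\langle f\rangle_{M,u^*}-n^{-1}\sum_i(1-\Delta_i)f(X_i).$$
By (15) and (16), $|U(f)|\le C\epsilon\|f\|_\epsilon$ on $S'$, and $|\bar v|\le C\|v\|_\epsilon$. With (17), this gives $c\|v\|^2\le C\epsilon\|v\|+C\epsilon^2$. Thus $\|v\|_\epsilon\le C\epsilon$.

Next put $w=\hat m_h-f^*$ and
$$F=(y-\hat m_h)^2-(y-f^*)^2=(\hat m_h^2-f^{*2})-2yw.$$
Both $w$ and $\hat m_h^2-f^{*2}$ lie in $S'$ and are bounded pointwise by $C|w|$. Let $PF$ be the integral of $F$ under the law of $(X,Y)$. By (15) and (16),
$$|\hat P_{u^*}F-PF|\le C\epsilon\|w\|_\epsilon.$$

For $f\in S_h$, we have $\langle f^2\rangle_{M,0}\le C\langle f^2\rangle_{M,u^*}$. So (16) gives $N^{-1}\sum_M\langle f^2\rangle_{M,0}\le C\|f\|_\epsilon^2$. Since $|F|\le4L|w|$, Lemma 2(b) and the Cauchy–Schwarz inequality yield
$$|\hat P_{\hat u}F-\hat P_{u^*}F|\le C\|w\|_\epsilon\|v\|_\epsilon\le C\epsilon\|w\|_\epsilon.$$

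By definition of $\hat m_h$, $\hat P_{\hat u}F\le0$. Hence
$$\|\hat m_h-m\|^2-\|f^*-m\|^2=PF\le C\epsilon\big(\|\hat m_h-m\|+\|f^*-m\|+\epsilon\big).$$
It follows that $\|\hat m_h-m\|^2\le C(\|f^*-m\|^2+\epsilon^2)$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

From here on, $n$ is again the full sample size. Condition on the training sample, and write $d_k=\|f_k-m\|^2$. The variable
$$\xi_k=\big(\Delta+(1-\Delta)\delta/p\big)\big\{(Y-f_k(X))^2-(Y-m(X))^2\big\}$$
satisfies $E\xi_k=d_k$, $|\xi_k|\le4L^2/p$ and $E\xi_k^2\le16L^2d_k/p$. Let $\bar\xi_k$ be its average over the validation sample. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\bar\xi_k-d_k|\le d_k/2+19L^2x/(n_2p).$$
Take $x=z+2\log(k+1)$ and a union bound over $k$. Since $\hat k$ minimizes $\bar\xi_k+\mathrm{pen}(k)$, with probability at least $1-2e^{-z}$,
$$\|\hat m-m\|^2\le3d_k+4\,\mathrm{pen}(k)+152L^2z/(np)\quad\text{for all }k.\tag{21}$$

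*Part (i).* Dyadic step functions are dense in $L_2(\mu)$ for every $\mu$. So some fixed even $k$ has $3d_k\le t/4$. For large $np$, also $4\,\mathrm{pen}(k)\le t/4$. Take $z=npt/(304L^2)$.

*Part (ii).* Let $k$ attain the minimum in $r_n$. Since $1/(nh_k^d)\ge2^{kd}/(np)$, we have $\mathrm{pen}(2k-1)\le C/(nh_k^d)$. Proposition 1 and (21) give $\|\hat m-m\|^2\le C\{r_n+z/(np)\}$ with probability at least $1-Ce^{-z}$, for every $z\ge1$. After enlarging $C$ to cover $z<1$, this is (7).

*Corollary 1.* Taylor polynomials on the cubes approximate $m$ and $g$ uniformly within $Ch^\beta$. Multiplying them by $L/(L+Ch^\beta)$ and $B/(B+Ch^\beta)$, respectively, puts them in $S_h(L)$ and $S_h(B)$. Hence $A(h)\le Ch^{2\beta}$.

Take the smallest $k\ge1$ with $h_k\le n^{-1/(2\beta+d)}$. Then
$$1/(nh_k^d)\le\max\{2^dn^{-2\beta/(2\beta+d)},\,4^d/(np)\}.$$
Also $\omega(J)\le C(np)^{-2s}$. Integrate (7) over $t$. ∎

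### A.5. Proof of Theorem 2

By rescaling, take $L=1$. Put $N=np$. Let $\mu$ and $\nu$ be uniform on $[0,1]^d$ and $[-1,1]$, and let $g=0$. We specify $\varphi^*$ and the subdensity $p_1$ of $(X,Y)$ on $\{\Delta=1\}$, relative to $\mu\otimes\nu$. The subdensity on $\{\Delta=0\}$ is $p_0=\varphi^*p_1$.

In each construction, $2p_1$ and $\varphi^*$ are uniformly as close to 1 as we wish, and $\int p_0\,d\nu=\int p_1\,d\nu=\frac12$ for every $x$. So (A)–(C) hold, and the nonrespondents who are not followed up carry no information. For the testing inequalities used below, see Tsybakov (2009, Chapter 2).

Fix a smooth nonzero function supported in $(0,1)^d$, bounded by 1 and with integral zero. For a partition of $[0,1]^d$ into $K$ equal cubes, let $\psi_1,\dots,\psi_K$ be its copies on these cubes, with the same height.

**The bound (8) and the term $1/N$.** Take $p_1=\frac12$ and $\varphi^*(y)=1+by$, so that $m=b/6$. Compare $b=0$ with $b=13\sqrt t$. Both laws are in the class if $t\le t_0$, and their regression functions are more than $2\sqrt t$ apart. Only the law of the cases changes, so the Kullback–Leibler divergence between the samples is at most $Nb^2/6\le29Nt$. Every test has maximal error probability at least $\frac14e^{-\mathrm{KL}}$, which gives (8). Taking $t=\min(t_0,1/N)$ gives the term $c/N$ in (9).

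**The complete-data term.** Take $\varphi^*=1$ and $2p_1=1+c\,yK^{-\beta/d}\sum_k\sigma_k\psi_k(x)$, with $\sigma_k=\pm1$ and $K\asymp n^{d/(2\beta+d)}$. Then $m=(c/3)K^{-\beta/d}\sum_k\sigma_k\psi_k$. Changing one sign gives a divergence of at most $Cc^2$, even with complete data. Assouad's lemma gives the term $n^{-2\beta/(2\beta+d)}$.

**The last term.** This term equals $\bar K/N$, where $\bar K=\min\{n^{-s}\sqrt N,\ N^{d/(2\beta+d)}\}$. By the two preceding bounds, we may assume that $\bar K\ge1$ and that $n$ is large. Let $K$ be the largest $d$th power of an odd integer not exceeding $\bar K$, so that $K\asymp\bar K$. Put $b=c_2K/\sqrt N$, with $c_2$ small. Then
$$b\le c_2n^{-s},\qquad bK^{-1/2}\le c_2K^{-\beta/d}.\tag{22}$$

*Construction.* Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi(u)\,du=\int u\chi(u)\,du=0$. For $j\le n$, put $\chi_j(y)=\chi(n|y|-j+1)$, and call $\{y:j-1<n|y|\le j\}$ *band* $j$.

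Draw independent uniform signs $\sigma_k$ and $t_{jk}$, and let $\tau_j=\operatorname{sgn}\sum_k\sigma_kt_{jk}$. For a small fixed $a\le\frac12$, set
$$2p_1(x,y)=1+a\operatorname{sgn}(y)\sum_{j,k}t_{jk}\chi_j(y)\psi_k(x),\qquad\varphi^*(y)=1+b\sum_j\tau_j\chi_j(y).$$
By (22), $\varphi^*$ is $s$-Hölder with constant at most $Cc_2$. The evenness of $\chi_j$ and the vanishing moments of $\chi$ give $\int p_0\,d\nu=\int p_1\,d\nu=\frac12$, and
$$m=\frac{ab}2\sum_k\psi_k\sum_jw_jt_{jk}\tau_j,\qquad w_j=\int|y|\chi_j^2\,d\nu\le\frac1n,\qquad\sum_jw_j\asymp1.$$

Let $\kappa\asymp K^{-1/2}$ be the probability that $K-1$ independent signs sum to zero. Then $E(t_{jk}\tau_j\mid\sigma)=\kappa\sigma_k$. By Hoeffding's inequality, there is an event $\Omega$ with $P(\Omega^c)\le2Ke^{-cn/K}=o(1)$ on which
$$m=\sum_k\sigma_k\alpha_k\psi_k,\qquad\alpha_k\asymp bK^{-1/2}.$$
By (22), the distribution belongs to $\mathcal P(\beta,s)$ on $\Omega$ if $c_2$ is small.

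*Divergence.* Let $\sigma$ and $\sigma'$ differ only at $k$. We compare the laws of the data after averaging over $(t_{jk})$.

Call the *labels* of a unit its $(\Delta,\delta)$, its cube, and its band if its response is observed. Both $p_0$ and $p_1$ give mass $1/(2Kn)$ to every product of a cube and a band. So the labels are independent of all the signs. Given the labels and $\sigma$, the data in different bands are independent.

Let band $j$ contain $T_j$ observed units, of which $N_j$ are cases and $T_{jk}$ lie in cube $k$. Their joint density relative to the uniform law is
$$L_{j,\sigma}=E_t\Big[\prod_{\rm observed}2p_1(Z_i)\prod_{\rm cases}\varphi^*(Y_i)\Big]\ge4^{-T_j},$$
since every factor lies in $[\frac12,\frac32]$.

If $T_{jk}=0$, then $t_{jk}$ enters only through $\sigma_kt_{jk}$, so $L_{j,\sigma}=L_{j,\sigma'}$. In general, changing $\sigma_k$ changes $\tau_j$ with probability $\kappa$, so
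$$|L_{j,\sigma}-L_{j,\sigma'}|\le2b\kappa N_j(9/4)^{T_j}.$$
Using $N_j\le2^{T_j}$, the chi-squared divergence for band $j$ is at most $4b^2\kappa^2N_jT_{jk}41^{T_j}$.

A given unit is observed in band $j$ with probability at most $1/n$. Expanding $N_jT_{jk}$ over pairs of units therefore gives
$$E\big[N_jT_{jk}41^{T_j}\big]\le C\Big(n\cdot\frac p{nK}+n^2\cdot\frac pn\cdot\frac1{nK}\Big)\le\frac{Cp}K.$$
Summing over the $n$ bands, the Kullback–Leibler divergence is at most $Cb^2N/K^2=Cc_2^2$. For small $c_2$, Pinsker's inequality shows that every estimator of $\sigma_k$ errs with probability at least $\frac14$.

*Conclusion.* Apply this to $\hat\sigma_k=\operatorname{sgn}\int\tilde m\psi_k\,d\mu$. On $\Omega\cap\{\hat\sigma_k\ne\sigma_k\}$, the squared error over cube $k$ is at least $\alpha_k^2\|\psi_k\|^2\ge cb^2/K^2$. Hence the maximal risk over the class is at least
$$E\big[1_\Omega\|\tilde m-m\|^2\big]\ge c\,\frac{b^2}K\Big\{\frac14-P(\Omega^c)\Big\}\ge c\,\frac{\bar K}N.\qquad∎$$

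### A.6. Proof of Theorem 3

In Sections A.1–A.4, the factor $Y^r$ and the response in the squared loss are used only as bounded functions of $Y$. So Theorem 1 and Corollary 1 hold for $\hat m_V$.

We use the comparison argument of Audibert and Tsybakov (2007). The excess error $\mathcal E_n$ is the $\mu$-integral of $|2m_V-1|$ over the set where our rule differs from the Bayes rule. On that set, $|m_V-\frac12|\le|\hat m_V-m_V|$. Thus $\mathcal E_n\le2\|\hat m_V-m_V\|$, and (i) follows from Remark 2.

Splitting the set according to whether $|m_V-\frac12|\le t$ gives
$$\mathcal E_n\le2C_0t^{1+\alpha}+2\|\hat m_V-m_V\|^2/t.$$
Take expectations, apply Corollary 1 and optimize over $t$ to obtain (ii). ∎

## References

Audibert, J.-Y., Tsybakov, A.B., 2007. Fast learning rates for plug-in classifiers. Ann. Statist. 35, 608–633.

Barron, A.R., 1991. Complexity regularization with application to artificial neural networks. In: Nonparametric Functional Estimation and Related Topics. Kluwer, 561–576.

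Breslow, N.E., Day, N.E., Halvorsen, K.T., Prentice, R.L., Sabai, C., 1978. Estimation of multiple relative risk functions in matched case-control studies. Amer. J. Epidemiol. 108, 299–307.

Franguridi, G., et al., 2025. Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Hirano, K., Imbens, G.W., Ridder, G., Rubin, D.B., 2001. Combining panel data sets with attrition and refreshment samples. Econometrica 69, 1645–1659.

Kim, J.K., Yu, C.L., 2011. A semiparametric estimation of mean functionals with nonignorable missing data. J. Amer. Statist. Assoc. 106, 157–165.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Massart, P., 2000. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab. 28, 863–884.

McDiarmid, C., Reed, B., 2006. Concentration for self-bounding functions and an inequality of Talagrand. Random Structures Algorithms 29, 549–557.

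Mojirsheibani, M., Khudaverdyan, A., 2024. A kernel-type regression estimator for NMAR response variables with applications to classification. Statist. Probab. Lett. 215, 110246.

Mojirsheibani, M., Pouliot, W., Shakhbandaryan, A., 2022. On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

Mojirsheibani, M., Shahinian, T. On nonparametric regression with incomplete data via inverse-weighting and their convergence in $L_p$ norms. Manuscript, California State University, Northridge.

Rigollet, P., Stromme, A.J., 2022. On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.
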